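# Learning near-maximal safe sets of linear systems from a nearly optimal number of disturbance samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-based safety certificates are usually restricted to a prescribed shape, such as an ellipsoidal tube, because their sample bounds count design parameters. We show that this restriction is statistically unnecessary. Consider a known linear system with $n$ states, compact polytopic constraints, and i.i.d. additive disturbances of arbitrary unknown distribution. For a normalized margin $\delta$ and $L=\ln(2/\delta)$, we construct a time-invariant safety filter from $O(L^3(nL+\ln(1/\beta))/\epsilon)$ samples. With confidence $1-\beta$, its safe set is left with probability at most $\epsilon$ per step, from every state in it and under any learning-based controller. The set contains the maximal robust control invariant set for the true disturbance support enlarged by $\delta$, and inputs that are safe for that set are never modified. A worst-case lower bound shows that the sample size is optimal up to the factor $L^3$. For any known continuous nonlinear dynamics, a number of samples polynomial in $n$ still suffices. These results concern data: the offline computation is exponential in $n$.

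## I. Introduction

Learning-based controllers improve by trying inputs whose consequences are only partly known. On a safety-critical system, they can be combined with a safety filter, which checks every proposed input and replaces it when needed. An unnecessary replacement obstructs learning, so the filter should operate on the largest possible safe set.

This set depends on the disturbances, which are often known only through measurements. Wabersich and Zeilinger [1] therefore design their model predictive safety certification scheme by scenario optimization. For a system with $n$ states, on the order of $n^2/\epsilon$ samples yield an ellipsoidal tube that is invariant with probability $1-\epsilon$ per step. The tube shape and a linear feedback are fixed beforehand, and the resulting safe set can be much smaller than the maximal one.

We ask how many samples are needed to give a per-step guarantee to a safe set that is essentially *maximal*. Such a set has no fixed parametrization. It is the limit of an iteration in which each step depends on the preceding ones, so reusing the samples destroys independence. A union bound over all candidate sets on a grid costs exponentially many samples in $n$. We show that for linear systems the answer is nevertheless $n/\epsilon$, up to logarithms of the margin and confidence parameters. This is the order required for a single static decision with $n$ variables.

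*Contributions:* Section II describes the setting: known dynamics up to a small bounded error, compact constraints, and i.i.d. additive disturbances. Maximality is measured against safe sets that tolerate an extra perturbation of size $\delta$. Section III proves the main result for linear systems with polytopic constraints (Theorem III.3). Its central step produces $2^I$ nested sets, each of which can be steered into its neighbor with high probability, from only $I$ batches of data. Section IV gives a convex filter at the cost of a further factor $n$, and a polynomial sample bound for continuous nonlinear systems. Section V shows that the main bound is optimal up to a factor $O(\ln^3(2/\delta))$, and that no uniform bound exists without a margin.

*Related work:* For a known disturbance description, maximal safe sets are obtained by reachability analysis [2] or set iterations [3], [4]. Probabilistic controlled invariant sets for a known distribution are computed in [5].

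For an unknown distribution, scenario theory [6] provides guarantees in terms of the number of decision variables. Sample-based guarantees are available for tubes [1], [7], parametrized multistage policies [8], and barrier functions from a class of bounded complexity [9]. They do not assert that the certified set is close to maximal. The method in [10] avoids a parametrization, but certifies recourse along disturbance paths of finite length and does not return an invariant set. The bounds for decision processes with exogenous noise in [11] depend on the horizon and on the effective size of the noise alphabet. General results on adaptive data analysis [12] could be applied to a discretized set iteration, where they would give roughly $n^{3/2}/\epsilon^3$ samples.

Several ingredients have precedents. Lemma III.1 is a fixed-point counterpart of the sample approximation results for static chance constraints in [13]. The dyadic insertion in Algorithm 1 follows the pattern of the classical proof of Urysohn's lemma. The lower bound combines the rare-outcome argument of [14] with a quantitative construction of shattering by translates of a convex set, a phenomenon known from [15].

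*Notation:* The maximum norm is $\|\cdot\|$ and its closed unit ball is $\mathbb B$. The integers in $[a,b]$ are denoted by $\mathcal I_{[a,b]}$. We write $\oplus$ for the Minkowski sum, $\ominus$ for the Pontryagin difference, and $\mathrm{co}$ for the convex hull. Constants in $O(\cdot)$ are universal.

## II. Problem description

We consider systems of the form
$$x(k+1)=f(x(k),u(k))+w(k)+e(k),\tag{1}$$
with a known continuous map $f$ and nonempty compact constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$. In the *linear case*, $f(x,u)=Ax+Bu$ and $\mathbb X,\mathbb U$ are convex polytopes. Units are chosen such that $f(\mathbb X\times\mathbb U)$ lies in an axis-parallel cube of side one.

**Assumption II.1.** Each $w(k)$ has the same unknown Borel distribution $\mu$. It is independent of the data and of the history up to and including $u(k)$. The model error satisfies $\|e(k)\|\le\eta$ for a known $\eta\ge0$. The data are
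$$\tilde w_j=w_j+e_j,\qquad \|e_j\|\le\eta,\qquad j\in\mathcal I_{[1,N]},$$
where $w_j$ has distribution $\mu$ and is independent of $(w_i,\tilde w_i)_{i<j}$.

The residuals $x(k+1)-f(x(k),u(k))$ of a recorded trajectory are data of this kind. We assume no density, moment or support condition on $\mu$.

**Definition II.2.** Let $\mathcal S\subseteq\mathbb X$ be closed, $p\in[0,1)$ and $\delta\ge0$. An input $u\in\mathbb U$ is *$(p,\delta)$-admissible* for $\mathcal S$ at $x\in\mathcal S$ if
$$\mu\{w \mid f(x,u)+w+\delta\mathbb B\not\subseteq\mathcal S\}\le p .$$
The set $\mathcal S$ is *$(p,\delta)$-safe* if such an input exists at every $x\in\mathcal S$.

The $(0,\delta)$-safe sets are exactly the closed robust control invariant subsets of $\mathbb X$ for the disturbance set $\operatorname{supp}\mu\oplus\delta\mathbb B$. Allowing $p>0$ makes the definition meaningful for unbounded disturbances.

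Given a compact target set $Y\subset\mathbb R^n$ and a learning input $u_{\mathcal L}$, the filter applies a solution of
$$\min_{u\in\mathbb U}\ \|u-u_{\mathcal L}\|_2\quad\text{s.t.}\quad f(x,u)\in Y,\tag{2}$$
with measurable tie-breaking. Problem (2) is feasible on the compact set
$$\mathrm{Pre}(Y):=\{x\in\mathbb X\mid \exists u\in\mathbb U:\ f(x,u)\in Y\}.$$
The task is to choose $Y$ from the data such that the following holds.

**Definition II.3.** A compact set $Y$ is an *$(\epsilon,p,\delta)$-certificate* if it has two properties.

* **(a) Invariance:** $\mu\{w\mid y+w+\eta\mathbb B\not\subseteq \mathrm{Pre}(Y)\}\le\epsilon$ for every $y\in Y$.
* **(b) Maximality:** $f(x,u)\in Y$ whenever $\mathcal S$ is $(p,\delta)$-safe and $u$ is $(p,\delta)$-admissible for $\mathcal S$ at $x\in\mathcal S$.

By (a), $\mathrm{Pre}(Y)$ is $(\epsilon,\eta)$-safe. Whenever (2) is feasible at time $k$, it is feasible at time $k+1$ with conditional probability at least $1-\epsilon$, however long the system has been running. The constraints then hold for the next $T$ steps with probability at least $(1-\epsilon)^T$. This is true for every causal learning-based controller, even one that knows the data and $\mu$. Unlike in the tube condition of [1], the exceptional disturbances may depend on $y$, which is immaterial in closed loop.

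By (b), $\mathrm{Pre}(Y)$ contains every $(p,\delta)$-safe set, and (2) passes all their admissible inputs unchanged.

## III. Near-maximal safety certification from data

A natural design would compute the maximal invariant set of the empirical distribution. The difficulty is that the event of leaving this set depends on the samples that were used to test it. We do not attempt to prove that this set is invariant. Instead, we show that it lies *between* two invariant sets of the true distribution, both unknown to us.

This weaker property can be iterated. If an invariant set lies between two known sets, a new batch of data inserts a third known set with an invariant set on either side of it. One batch serves all gaps at once, so the number of sets doubles with every batch. Finally, linearity allows us to close the resulting chain into a cycle.

### A. Empirical invariant sets

Fix $\delta\in(0,1]$, $\beta\in(0,1)$, levels $0\le p<\theta<1$, and a number of batches $I\ge1$ such that
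$$\eta\le\frac{\delta}{4I+2}.\tag{3}$$
Let $H:=\lceil4/\delta\rceil$, $\rho:=1/H$ and $\sigma:=(\sqrt\theta-\sqrt p)/(2I)$. For $s\in\mathcal I_{[0,2I]}$ define
$$\theta_s:=(\sqrt p+s\sigma)^2,\qquad r_s:=\rho+(2I+1-s)\eta .$$
Then $\theta_0=p$, $\theta_{2I}=\theta$, $r_{2I}=\rho+\eta$ and $\rho+r_0\le\delta$. We use $N=IN_0$ samples, split into $I$ consecutive batches of size
$$N_0:=\left\lceil\frac{4I^2\,\ln(2^IH^n/\beta)}{(\sqrt\theta-\sqrt p)^2}\right\rceil.\tag{4}$$

Divide the unit cube containing $f(\mathbb X\times\mathbb U)$ into a collection $\mathcal C$ of $H^n$ closed cubes of side $\rho$, called cells. For $\mathcal Z\subseteq\mathcal C$, let $\mathrm{Pre}(\mathcal Z)$ refer to the union of its cells. The *exit event* of a cell $C$ is the open set
$$E_s(C,\mathcal Z):=\{w\mid w+(C\oplus r_s\mathbb B)\not\subseteq\mathrm{Pre}(\mathcal Z)\}.$$
A collection $\mathcal Z$ is *$s$-invariant* if
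$$\mu(E_s(C,\mathcal Z))\le\theta_s\quad\text{for all }C\in\mathcal Z.\tag{5}$$

Exit events shrink when $\mathcal Z$ or $s$ grows. Hence unions of $s$-invariant collections are $s$-invariant, and $s$-invariance implies $s'$-invariance for $s'\ge s$. Every $\mathcal Y\subseteq\mathcal C$ therefore has a largest $s$-invariant subcollection $\mathrm{Inv}_s(\mathcal Y)$, possibly empty. It is found by repeatedly deleting a cell that violates (5) for the current collection, since this never deletes a cell of an $s$-invariant subcollection.

We write $\widehat{\mathrm{Inv}}_s(\mathcal Y)$ for the same construction with $\mu$ replaced by the empirical distribution of the $\tilde w_j$ in one batch.

**Lemma III.1.** *Let Assumption II.1 hold, let $s\in\mathcal I_{[1,2I-1]}$, and let $\mathcal Y\subseteq\mathcal C$ be determined by the batches preceding the one used in $\widehat{\mathrm{Inv}}_s$. With probability at least $1-2^{-I}\beta$,*
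$$\mathrm{Inv}_{s-1}(\mathcal Y)\subseteq\widehat{\mathrm{Inv}}_s(\mathcal Y)\subseteq\mathrm{Inv}_{s+1}(\mathcal Y).\tag{6}$$

*Proof.* Condition on the preceding batches. Then $\mathcal Y$ is fixed, and the $w_j$ in the current batch are i.i.d. For a fixed event of probability $q$, let $\hat q$ be the fraction of these $w_j$ that lie in it. Okamoto's form of the Chernoff bound [16] gives
$$\Pr\big(\sqrt{\hat q}\ge\sqrt q+\sigma\big)\le e^{-N_0\sigma^2},\qquad \Pr\big(\sqrt{\hat q}\le\sqrt q-\sigma\big)\le e^{-N_0\sigma^2}.\tag{7}$$
Since $\|\tilde w_j-w_j\|\le\eta$, we also have, for all $C$ and $\mathcal Z$,
$$w_j\in E_{s+1}(C,\mathcal Z)\ \Rightarrow\ \tilde w_j\in E_s(C,\mathcal Z)\ \Rightarrow\ w_j\in E_{s-1}(C,\mathcal Z).\tag{8}$$

We apply (7) to two families of events, neither of which depends on the current batch.

First, let $\mathcal Z^-:=\mathrm{Inv}_{s-1}(\mathcal Y)$. For each $C\in\mathcal Z^-$, the event $E_{s-1}(C,\mathcal Z^-)$ has probability at most $\theta_{s-1}$. We require its frequency among the $w_j$ to be at most $\theta_s$.

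Second, fix a deletion sequence for the true distribution,
$$\mathcal Y=\mathcal Z_0\supset\mathcal Z_1\supset\dots\supset\mathcal Z_R=\mathrm{Inv}_{s+1}(\mathcal Y),\qquad \mathcal Z_t=\mathcal Z_{t-1}\setminus\{C_t\}.$$
Each event $E_{s+1}(C_t,\mathcal Z_{t-1})$ has probability greater than $\theta_{s+1}$. We require its frequency among the $w_j$ to exceed $\theta_s$.

No $C_t$ belongs to $\mathcal Z^-$, so there are at most $H^n$ requirements. By (4) and (7), all of them hold with probability at least $1-2^{-I}\beta$. Assume that they do.

By (8), $\mathcal Z^-$ satisfies the empirical version of (5) with index $s$. This is the first inclusion in (6).

For the second, let $\hat{\mathcal Z}:=\widehat{\mathrm{Inv}}_s(\mathcal Y)\subseteq\mathcal Z_0$ and suppose that $\hat{\mathcal Z}\subseteq\mathcal Z_{t-1}$. Then $E_s(C_t,\hat{\mathcal Z})\supseteq E_s(C_t,\mathcal Z_{t-1})$. By (8), the latter event contains more than a fraction $\theta_s$ of the $\tilde w_j$. Thus $C_t\notin\hat{\mathcal Z}$, that is, $\hat{\mathcal Z}\subseteq\mathcal Z_t$. Induction gives $\hat{\mathcal Z}\subseteq\mathcal Z_R$. ∎

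### B. An exponentially long chain of target sets

Algorithm 1 carries out the doubling described above.

---

**Algorithm 1: Dyadic design of target sets**

1. Set $\mathcal Y_0:=\mathcal C$.
2. For $i=1,\dots,I$, let $h:=2^{I-i}$. For every multiple $\ell$ of $2h$ with $0\le\ell<2^I$, use batch $i$ to compute
$$\mathcal Y_{\ell+h}:=\widehat{\mathrm{Inv}}_{2i-1}(\mathcal Y_\ell).$$
3. Return the unions $Y_\ell:=\bigcup_{C\in\mathcal Y_\ell}C$ for $\ell\in\mathcal I_{[0,2^I-1]}$.

---

**Theorem III.2.** *Let Assumption II.1 and (3) hold. With probability at least $1-\beta$, Algorithm 1 produces collections $\mathcal Y_0\supseteq\mathcal Y_1\supseteq\dots\supseteq\mathcal Y_{2^I-1}$ such that every $Y_\ell$ has property (b) of Definition II.3, and*
$$\mu\{w\mid y+w+(\rho+\eta)\mathbb B\not\subseteq\mathrm{Pre}(Y_{\ell-1})\}\le\theta\tag{9}$$
*for all $\ell\in\mathcal I_{[1,2^I-1]}$ and $y\in Y_\ell$.*

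*Proof.* The algorithm evaluates $\widehat{\mathrm{Inv}}$ exactly $2^I-1$ times, always on a collection determined by earlier batches. By Lemma III.1, all corresponding inclusions (6) hold with probability at least $1-\beta$. Assume that they do.

For the analysis only, set $\mathcal Y_{2^I}:=\mathrm{Inv}_0(\mathcal C)$. We claim that for $i\in\mathcal I_{[0,I]}$ and $h=2^{I-i}$,
$$\mathcal Y_{\ell+h}\subseteq\mathrm{Inv}_{2i}(\mathcal Y_\ell)\quad\text{for all multiples $\ell$ of $h$ with }0\le\ell<2^I.\tag{10}$$
For $i=0$ this is the definition of $\mathcal Y_{2^I}$. Let $i\ge1$ and let $\ell$ be a multiple of $2h$. The induction hypothesis and (6) give
$$\mathcal Y_{\ell+2h}\subseteq\mathrm{Inv}_{2i-2}(\mathcal Y_\ell)\subseteq\mathcal Y_{\ell+h}\subseteq\mathrm{Inv}_{2i}(\mathcal Y_\ell).$$
The last inclusion is (10) at $\ell$. Moreover, $\mathrm{Inv}_{2i-2}(\mathcal Y_\ell)$ is a $2i$-invariant subcollection of $\mathcal Y_{\ell+h}$, so it is contained in $\mathrm{Inv}_{2i}(\mathcal Y_{\ell+h})$. Together with the first inclusion, this is (10) at $\ell+h$, and the claim follows.

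For $i=I$ we obtain $\mathcal Y_\ell\subseteq\mathrm{Inv}_{2I}(\mathcal Y_{\ell-1})\subseteq\mathcal Y_{\ell-1}$ for $1\le\ell\le2^I$. The collections are therefore nested, and each $C\in\mathcal Y_\ell$ satisfies
$$\mu\big(E_{2I}(C,\mathcal Y_{\ell-1})\big)\le\mu\big(E_{2I}(C,\mathrm{Inv}_{2I}(\mathcal Y_{\ell-1}))\big)\le\theta .$$
Since $r_{2I}=\rho+\eta$, this implies (9).

It remains to prove (b). Let $\mathcal S$ be $(p,\delta)$-safe. Let $\mathcal Z$ consist of the cells containing a point $y=f(x,u)$ with $u$ admissible for $\mathcal S$ at $x\in\mathcal S$. Then $\mathcal S\subseteq\mathrm{Pre}(\mathcal Z)$. For such a cell $C$ and point $y$, we have $C\oplus r_0\mathbb B\subseteq y+\delta\mathbb B$, and hence $\mu(E_0(C,\mathcal Z))\le p$. Thus $\mathcal Z$ is $0$-invariant, and $\mathcal Z\subseteq\mathcal Y_{2^I}\subseteq\mathcal Y_\ell$ for every $\ell$. ∎

With $I=\lceil\log_2(T+1)\rceil$, using $Y_{T-k}$ in (2) at time $k$ gives a time-varying filter for $T$ steps. Its sample size is polylogarithmic in $T$, whereas a fresh batch for each step would require $T$ batches.

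### C. A time-invariant filter for linear systems

By (9), the index of the target set decreases by one per step, so a single trajectory eventually reaches the end of the chain. We therefore represent the state as a convex combination of two trajectories that are $H$ indices apart, and gradually transfer the weight to the one with the larger index. When the transfer is complete, the other trajectory has weight zero and can be restarted. The margin $\rho$ in (9) absorbs the transfer.

Let $I:=\lceil\log_2(2H+1)\rceil$ and define
$$Z_j:=\Big(1-\frac jH\Big)Y_{H-j}\oplus\frac jH\,Y_{2H-j},\quad j\in\mathcal I_{[0,H]},\qquad Y:=\bigcup_{j=0}^{H-1}Z_j.\tag{11}$$
If $Y_{2H}$ is empty, set $Y:=\emptyset$ instead. We can now state the main result.

**Theorem III.3.** *Consider the linear case with $\epsilon,\beta\in(0,1)$, $\delta\in(0,1]$ and $0\le p<\epsilon/2$. Let $\theta=\epsilon/2$ and $I=\lceil\log_2(2H+1)\rceil$, and let Assumption II.1 and (3) hold. For every distribution $\mu$, the set $Y$ in (11) is an $(\epsilon,p,\delta)$-certificate with probability at least $1-\beta$. It uses $N=IN_0$ samples, with $N_0$ from (4). If $p\le\epsilon/4$, then*
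$$N=O\!\left(L^3\,\frac{nL+\ln(1/\beta)}{\epsilon}\right),\qquad L:=\ln(2/\delta).\tag{12}$$

*Proof.* Assume that the conclusions of Theorem III.2 hold. If $Y_{2H}=\emptyset$, then $Y=Y_{2H}$ has property (b), and (a) is vacuous. Otherwise $Y_0,\dots,Y_{2H}$ are nonempty and $Z_0=Z_H=Y_H$. The compact set $Y$ then contains $Y_H$ and inherits (b).

To prove (a), let $y\in Z_j$ with $j<H$. Put $\lambda=j/H$ and $\lambda'=(j+1)/H$, and write
$$y=(1-\lambda)a+\lambda b,\qquad a\in Y_{H-j},\quad b\in Y_{2H-j}.$$
Both points lie in the same unit cube, so $v:=(a-b)/H$ satisfies $\|v\|\le\rho$. Apply (9) to $a$ and to $b$. Outside a set of disturbances of probability at most $2\theta=\epsilon$, we obtain for every $e\in\eta\mathbb B$
$$a':=a+w+v+e\in\mathrm{Pre}(Y_{H-j-1}),\qquad b':=b+w+v+e\in\mathrm{Pre}(Y_{2H-j-1}).$$
Since $(1-\lambda')a+\lambda'b=y-v$, it follows that
$$y+w+e=(1-\lambda')a'+\lambda'b'\in\mathbb X .$$
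Choose $u_a,u_b\in\mathbb U$ with $Aa'+Bu_a\in Y_{H-j-1}$ and $Ab'+Bu_b\in Y_{2H-j-1}$. The input $u=(1-\lambda')u_a+\lambda'u_b$ belongs to $\mathbb U$, and
$$A(y+w+e)+Bu\in Z_{j+1}\subseteq Y,$$
where the case $j+1=H$ uses $Z_H=Z_0$. Hence $y+w+\eta\mathbb B\subseteq\mathrm{Pre}(Y)$, which is (a).

Finally, $I$ and $\ln H$ are $O(L)$, and $p\le\epsilon/4$ implies $(\sqrt\theta-\sqrt p)^2\ge\epsilon/24$. Substitution into (4) gives (12). ∎

**Remark III.4.** Apart from the choice of units, (12) does not depend on $A$, $B$, the number of inputs, the number of constraints, or the operating time. The constants in (4) are large, however, and Algorithm 1 operates on $H^n$ cells. The theorem does not provide the computational scalability of the tube design in [1].

## IV. Further designs from the same construction

We now express the margin as a constraint tightening, derive a convex filter, and remove the linearity assumption.

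### A. Tightened constraints and convex target sets

In the linear case, suppose that $A+BK$ is stable for some $K$. Let $\Omega$ be the closure of $\bigoplus_{t\ge0}(A+BK)^t\delta\mathbb B$. This compact set contains the origin, scales linearly with $\delta$, and satisfies $(A+BK)\Omega\oplus\delta\mathbb B\subseteq\Omega$. The standard tube argument [17] gives the following comparison, in which $K$ is used only for the analysis.

**Proposition IV.1.** *In this setting, let $\mathcal S$ be $(p,0)$-safe for the constraints $\mathbb X\ominus\Omega$ and $\mathbb U\ominus K\Omega$. Then every $(\epsilon,p,\delta)$-certificate $Y$ satisfies $\mathcal S\subseteq\mathrm{Pre}(Y)$, and (2) passes every input that is admissible for $\mathcal S$ in the tightened problem.*

*Proof.* The set $\mathcal S\oplus\Omega$ is a closed subset of $\mathbb X$. Let $x=z+\xi$ with $z\in\mathcal S$ and $\xi\in\Omega$, let $v$ be admissible at $z$, and put $u=v+K\xi\in\mathbb U$. Then
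$$Ax+Bu+w+\delta\mathbb B\subseteq Az+Bv+w+\Omega .$$
Thus $\mathcal S\oplus\Omega$ is $(p,\delta)$-safe, and $u$ is admissible for it at $x$. Property (b) with $\xi=0$ gives both claims. ∎

For $p=0$, the learned set therefore contains the maximal robust control invariant set for the true support and slightly tightened constraints. Slow dynamics make $\Omega/\delta$ large and call for a very small $\delta$, which is why the logarithmic dependence in (12) matters.

The set (11) is a finite union of polytopes. It can be replaced by a single polytope, for which (2) is a convex quadratic program.

**Corollary IV.2.** *Under the assumptions of Theorem III.3 with $p=0$, a polytopic $(\epsilon,0,\delta)$-certificate is obtained with probability at least $1-\beta$ from $O(nL^3(nL+\ln(1/\beta))/\epsilon)$ samples.*

*Proof.* Construct $Y$ for the level $\epsilon/(n+1)$ and return $\mathrm{co}(Y)$, which inherits (b). By Carathéodory's theorem, each $y\in\mathrm{co}(Y)$ is a convex combination of $n+1$ points $y_i\in Y$. With probability at least $1-\epsilon$, all sets $y_i+w+\eta\mathbb B$ lie in $\mathrm{Pre}(Y)$. In that case $y+w+\eta\mathbb B\subseteq\mathrm{co}(\mathrm{Pre}(Y))\subseteq\mathrm{Pre}(\mathrm{co}(Y))$. ∎

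For fixed $\delta$ and $\beta$, this is the same order $n^2/\epsilon$ that [1] uses for one ellipsoid.

### B. Nonlinear systems

Without linearity, trajectories cannot be averaged. However, Algorithm 1 can make the chain longer than the number of cells with only $O(nL)$ batches.

**Theorem IV.3.** *Let $f$ be continuous, $\mathbb X,\mathbb U$ compact, $\delta\in(0,1]$, $\beta\in(0,1)$ and $0\le p<\epsilon<1$. Let $\theta=\epsilon$ and $I=\lceil\log_2(H^n+2)\rceil$, and let Assumption II.1 and (3) hold. With probability at least $1-\beta$, Algorithm 1 produces an index $\ell\ge1$ with $Y_\ell=Y_{\ell-1}$, and every such $Y_\ell$ is an $(\epsilon,p,\delta)$-certificate. The sample size is*
$$N=O\!\left((nL)^3\,\frac{nL+\ln(1/\beta)}{(\sqrt\epsilon-\sqrt p)^2}\right).$$

*Proof.* Assume that the conclusions of Theorem III.2 hold. There are at least $H^n+2$ nested collections, with cardinalities in $\mathcal I_{[0,H^n]}$, so two consecutive ones coincide. If $Y_\ell=Y_{\ell-1}$, then (9) implies (a), while (b) holds for every $Y_\ell$. The sample size follows from (4) and $I=O(nL)$. ∎

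Here $\epsilon$ may be arbitrarily close to $p$, and no Lipschitz constant of $f$ enters the bound.

## V. A worst-case example

We show that the dependence of (12) on $n$, $\epsilon$ and $\beta$ cannot be improved. This holds even if $\eta=p=0$ and only a safe set, without a filter, is requested.

**Theorem V.1.** *Let $n\ge6$, $0<\delta\le1/256$, $0<\epsilon\le1/8$, $0<\beta<1/8$ and $\kappa:=\lfloor\log_4(1/\delta)\rfloor-3$. There is a stable linear system with polytopic constraints, depending only on $n$ and $\delta$, with the following property. Suppose that a possibly randomized method receives $N$ exact i.i.d. samples and, for every $\mu$, returns with probability at least $1-\beta$ an $(\epsilon,0)$-safe set containing all $(0,\delta)$-safe sets. Then*
$$N\ge\max\left\{\frac{\kappa\lfloor n/6\rfloor}{32\,\epsilon},\ \frac{\ln(1/(2\beta))}{3\,\epsilon}\right\}.\tag{13}$$

*Proof.* *System and constraints.* Divide the state into $\lfloor n/6\rfloor$ blocks $(z,a,b)\in(\mathbb R^2)^3$. Let $A$ map each block to $(0,z,0)$ and any remaining coordinates to zero, and let $B=0$. Then $A^2=0$ and $\|A\|=1$.

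Let $h:=2^{-\kappa-1}$, so that $\delta\le h^2/16$. Define
$$c(t):=(t,t^2),\qquad g_t(a):=a_2-2ta_1+t^2 .$$
The function $g_t$ is affine, satisfies $g_t(c(t'))=(t-t')^2$, and is $2$-Lipschitz for $t\in[0,1/2]$.

Assign distinct numbers $t_\pi\in\{h,2h,\dots,1/2\}$ to the patterns $\pi\in\{0,1\}^\kappa$. Since $2\kappa\le2^\kappa$, we can also assign distinct numbers $s_{i,o}$ from this set to the pairs $(i,o)\in\mathcal I_{[1,\kappa]}\times\{0,1\}$. Let $\mathbb X$ be the subset of $[-1/4,3/4]^n$ on which every block satisfies
$$g_{t_\pi}(a)+g_{s_{i,1-\pi_i}}(b)\ge h^2/2\quad\text{for all }\pi\text{ and }i.\tag{14}$$
The set $A\mathbb X$ lies in the same unit cube.

Consider a point whose blocks have the form $(c(t'),c(t),c(s))$ with $t',t,s\in\{0,h,\dots,1/2\}$, and whose remaining coordinates vanish. If some block has $(t,s)=(t_\pi,s_{i,1-\pi_i})$ for some $\pi$ and $i$, the point violates (14). Otherwise, every left-hand side of (14) is at least $h^2$. Since $8\delta\le h^2/2$, the entire $2\delta$-ball around the point then lies in $\mathbb X$.

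*Distributions.* Let $D:=\kappa\lfloor n/6\rfloor$. A vector $\omega\in\{0,1\}^D$ specifies one pattern $\pi$ per block. Let $x_\omega$ be the state with the corresponding blocks $(c(t_\pi),0,0)$ and remaining coordinates zero. Each $l\in\mathcal I_{[1,D]}$ specifies a block and an index $i$. Let $d_{l,o}$ equal $(0,0,c(s_{i,o}))$ in that block and zero elsewhere. Then
$$Ax_\omega+d_{l,o}\in\mathbb X\iff o=\omega_l.\tag{15}$$

Let $\mu_\omega$ give mass $8\epsilon/D$ to each $d_{l,\omega_l}$ and the remaining mass to the origin. Let $W_\omega$ consist of these $D+1$ points. By the observation after (14), the compact set
$$\mathcal S_\omega:=\{x_\omega\}\cup\big(\{Ax_\omega\}\oplus W_\omega\oplus\delta\mathbb B\big)\cup\big(W_\omega\oplus\delta\mathbb B\oplus\delta A\mathbb B\big)$$
lies in $\mathbb X$. Because $A^2=0$ and $AW_\omega=\{0\}$, it is $(0,\delta)$-safe for every distribution supported on $W_\omega$.

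*First bound.* Suppose that $N\le D/(32\epsilon)$. Draw $\omega$ uniformly, draw the data from $\mu_\omega$, and let $\mathcal S$ be the output of the method. Call $l$ *observed* if $d_{l,\omega_l}$ occurs in the data. Define $\omega'$ by copying $\omega$ at the observed indices and drawing fresh uniform bits elsewhere.

Given the data, $\omega$ is uniform among the vectors consistent with the observed indices. Hence $(\omega',\mathcal S)$ and $(\omega,\mathcal S)$ have the same distribution, and $x_{\omega'}\in\mathcal S$ with probability at least $1-\beta$.

Let $Q$ be the fraction of indices at which $\omega$ and $\omega'$ differ. By (15), the successor of $x_{\omega'}$ under $\mu_\omega$ leaves $\mathbb X$ with probability $8\epsilon Q$. If $\mathcal S$ is $(\epsilon,0)$-safe and contains $x_{\omega'}$, we must therefore have $Q\le1/8$. It follows that $\Pr(Q>1/8)\le2\beta<1/4$. On the other hand,
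$$\mathbb E\,Q=\tfrac12(1-8\epsilon/D)^N\ge\tfrac12(1-8\epsilon N/D)\ge\tfrac38 .$$
As $Q\le1$, this gives $\Pr(Q>1/8)\ge1/4$, a contradiction.

*Second bound.* Fix $\omega$. If $\mu$ is concentrated at the origin, $\mathcal S_\omega$ is $(0,\delta)$-safe. On all-zero data, the method must therefore include $x_\omega$ with probability at least $1-\beta$. Now move mass $2\epsilon$ from the origin to $d_{1,1-\omega_1}$. By (15), including $x_\omega$ is then a failure, so $(1-\beta)(1-2\epsilon)^N\le\beta$. The inequalities $1-2\epsilon\ge e^{-3\epsilon}$ and $1-\beta\ge1/2$ give the second term of (13). ∎

The right-hand side of (13) is at least a constant multiple of $(nL+\ln(1/\beta))/\epsilon$, so (12) is optimal up to the factor $L^3$. It also diverges as $\delta\to0$ for fixed $n$. Without a margin, no sample size can therefore serve all polytopic constraint sets.

## VI. Conclusion

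For known linear systems with polytopic constraints and i.i.d. additive disturbances, a safe set that is maximal up to a margin can be learned, together with a time-invariant filter, from on the order of $n/\epsilon$ samples. This holds up to logarithms of the margin and confidence parameters, and no method achieves a smaller order in the worst case. For continuous nonlinear systems, polynomially many samples suffice. Both results rest on enclosing an empirical invariant set between two true ones and repeating this enclosure dyadically. In this setting, the reason to prescribe the shape of a safe set is computational rather than statistical. The remaining logarithmic gap and the optimal power of $n$ for nonlinear systems are left open.
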